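\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Alg}{Algorithm}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\Span}{\mathrm{span}}
\newcommand{\tol}{\mathit{tol}}

\begin{document}

\title{On the Number of Outer Iterations in the Inexact Shift-Invert Residual Arnoldi and Fixed-Target Jacobi--Davidson Methods under Singular Value Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Shift-Invert Residual Arnoldi (SIRA) method and the Jacobi--Davidson (JD) method with a fixed target $\sigma$ often need about as many outer iterations with crude inner solves as with exact ones. Jia and Li analyzed one step of these methods and considered a global analysis out of reach. We give one for non-Hermitian matrices. It covers the harmonic extraction and, if $\sigma$ is outside the field of values, the standard extraction in an energy norm. Suppose that the eigenvalue nearest to $\sigma$ is simple and separated, that it is represented in the starting vector, and that the singular values of $(A-\sigma I)^{-1}$ are $O(j^{-\alpha})$. Let the expansion vectors have relative accuracy $\varepsilon$, below an explicit threshold that is independent of the outer tolerance $\tol$. We prove that the desired eigenpair is found in at most
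\[
(1+o(1))\,\frac{\ell}{\min\{\log(1/\varepsilon),\ \alpha\log\ell\}},\qquad \ell=\log(1/\tol)\to\infty,
\]
outer iterations. For large matrices, worst-case inner errors attain this count whenever the starting vector excites sufficiently many well spaced eigenvalues. The worst-case inexact count is then asymptotically equal to the exact one if and only if $\varepsilon\le\ell^{-\alpha+o(1)}$. Multiple eigenvalues can destroy this equality: for the Laplacian on a cube, worst-case errors of size $\ell^{-c}$ cost a factor of at least $3/2-o(1)$, for every fixed $c>0$.

\smallskip
{\bf Keywords.} The SIRA method, the JD method, inner iteration, outer iteration, global convergence, superlinear convergence, singular values.

\smallskip
{\bf AMS subject classifications.} 65F15, 15A18, 65F10.
\end{abstract}

\section{Introduction}

Consider the eigenproblem $Ax=\lambda x$ for a large matrix $A\in\mathbb{C}^{n\times n}$, together with a target $\sigma$ for which
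\[
0<|\lambda_1-\sigma|<|\lambda_2-\sigma|\le\cdots\le|\lambda_n-\sigma|.
\]
We seek $\lambda_1$ and its unit eigenvector $x$. Put $C=A-\sigma I$, $B=C^{-1}$ and $\mu_j=1/(\lambda_j-\sigma)$. Then $(\mu,x)$, with $\mu=\mu_1$, is the dominant eigenpair of $B$.

The Shift-Invert Residual Arnoldi (SIRA) method \cite{lee,leestewart} and the Jacobi--Davidson (JD) method \cite{jd} with the fixed target $\sigma$ extract an approximate eigenpair from a subspace. They then enlarge the subspace by solving a linear system whose right-hand side is the eigenvalue residual. With exact solves, both generate Krylov subspaces of $B$. In practice the solves are stopped early, and a few correct digits often leave the number of outer iterations nearly unchanged. In contrast, the inexact shift-invert Arnoldi method requires very accurate solves in its first steps \cite{freitagspence,simoncini}.

Lee and Stewart \cite{leestewart} studied this phenomenon under additional assumptions on the iteration, without an explicit inner tolerance. Jia and Li \cite{jiali} proved that an exact and a modestly accurate expansion \emph{of the same subspace} improve it by almost the same amount, and they extended this to harmonic and refined extractions in \cite{jialiharm}. Their comparison cannot be iterated. After one perturbed step the two methods work on different subspaces, and the inexact one is no longer a Krylov subspace. Jia and Li remark that an analysis of the accumulated perturbations ``seems impossible''. Other work on JD relates inner and outer residuals within one step \cite{hn}, or proves local convergence under a separation condition \cite{gps}.

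For linear systems, sharp bounds for variable preconditioning are due to Knyazev and Lashuk \cite{kl} and G\"uttel and Nyman \cite{gn}. Moret \cite{moret} bounded the residuals of exact GMRES by products of singular values, and Simoncini and Szyld \cite{ss} studied superlinear convergence of exact and inexact Krylov solvers. Superlinear convergence matters here because the singular values of $B$ typically decay. For second order elliptic operators on bounded domains in one, two and three dimensions they behave like $j^{-\alpha}$ with $\alpha=2$, $1$ and $2/3$. A linear convergence bound therefore cannot show that the inexact method keeps pace with the exact one.

In this paper we analyze the whole iteration. Let $\varepsilon$ be the relative accuracy of the expansion vectors and $\tol$ the outer tolerance. We first bound the outer residuals by a product in which $\varepsilon$ and the scaled singular values of $B$ play symmetric roles (Theorem~\ref{thm:product}). We then prove convergence to the \emph{desired} eigenpair from any starting vector in which it is represented, once $\varepsilon$ and $\tol$ are below explicit thresholds (Theorem~\ref{thm:global}). No normality and no separation of the Ritz values is assumed.

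When the singular values are $O(j^{-\alpha})$, these results give the count in the abstract (Theorem~\ref{thm:count}). We prove matching lower bounds for individual large problems, under a spacing condition on the eigenvalues or, for $\varepsilon$ not extremely small, under a two-sided decay law in the Hermitian case (Theorem~\ref{thm:lower}). Under the spacing condition, the inexact method mimics the exact one for all admissible errors precisely when
\[
\log(1/\varepsilon)\ge(\alpha-o(1))\log\log(1/\tol).
\]
The results concern non-restarted methods, with the harmonic extraction or, for $\sigma$ outside the field of values of $A$, the standard one. Inner solves are the only source of error considered.

Section~\ref{sec:form} puts the methods in a common form. Section~\ref{sec:product} proves the product bound, and Section~\ref{sec:global} identifies the limit. Section~\ref{sec:count} counts the outer iterations. Stopping criteria for inner solves are derived in Section~\ref{sec:stop}, three examples are worked out in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

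Norms, angles, adjoints $(\cdot)^H$ and singular values refer to a fixed inner product $u^Hv$, specified in Section~\ref{sec:form}. The Euclidean conjugate transpose and norm are written $(\cdot)^*$ and $\|\cdot\|_2$. The singular values of $B$ are $s_1\ge s_2\ge\cdots$, with $s_j=0$ for $j>n$. We write $\sep(z,L)=\sigma_{\min}(L-zI)$ and $\K_i(B,\W)=\W+B\W+\cdots+B^{i-1}\W$.

\section{A common form of the inexact SIRA and JD methods}\label{sec:form}

Let $Q_k$ be the orthogonal projector onto the orthogonal complement of a subspace $\W_k$. An extraction rule assigns to $\W_k$ a projector $\Pi_k$ onto $\W_k$ with $\|\Pi_k\|\le\Gamma$. Then also $\|I-\Pi_k\|\le\Gamma$; see \cite{szyld}.

\begin{Alg}\label{alg}
Given a unit vector $w$, $0\le\varepsilon<1$ and $\tol>0$, set $\W_1=\Span\{w\}$. For $k=1,2,\ldots$:
\begin{enumerate}
\item Compute an eigenpair $(\theta_k,y_k)$ of $B_k=\Pi_kB|_{\W_k}$ with $|\theta_k|$ maximal and $\|y_k\|=1$.
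\item Put $r_k=By_k-\theta_ky_k$. Stop if $\|r_k\|\le\tol$.
\item Take any unit vector $v_{k+1}\perp\W_k$ with $\sin\angle(v_{k+1},Q_kBy_k)\le\varepsilon$, and set $\W_{k+1}=\W_k+\Span\{v_{k+1}\}$.
\end{enumerate}
\end{Alg}

We call any sequence so produced a \emph{run}. The sine in step 3 is the measure of expansion accuracy used in \cite[Lemma~1]{jiali}. Since $r_k=(I-\Pi_k)Q_kBy_k$, at every step that expands the subspace we have
\begin{equation}\label{basic}
0<\|r_k\|\le\Gamma\|Q_kBy_k\|,\qquad \|Q_{k+1}By_k\|\le\varepsilon\|Q_kBy_k\|.
\end{equation}
For $\varepsilon=0$ we get $\W_k=\K_k(B,w)$.

Exact SIRA and JD enlarge their search subspace $\V_k$ by $B$ times the current approximate eigenvector \cite[Theorem~1]{jiali}. They fit Algorithm~\ref{alg} as follows.

\emph{Harmonic extraction.} Use the Euclidean inner product, $\W_k=C\V_k$ and $\Pi_k=I-Q_k$, so that $\Gamma=1$. A harmonic Ritz pair $(\nu,z)$ satisfies $z\in\V_k$ and $(A-\nu I)z\perp\W_k$. It corresponds to
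\[
\theta_k=\frac1{\nu-\sigma},\qquad y_k=\frac{Cz}{\|Cz\|},\qquad r_k=\frac{z-\theta_kCz}{\|Cz\|}=-\theta_k\frac{(A-\nu I)z}{\|Cz\|}.
\]
Adding $Bz$ to $\V_k$ amounts to adding $By_k$ to $\W_k$.

\emph{Standard extraction.} Let $\sigma$ lie outside the field of values of $A$. After multiplying $A$ and $\sigma$ by a scalar of modulus one, $T=(C+C^*)/2$ is positive definite. Use the inner product $u^*Tv$ and $\W_k=\V_k$, and define $\Pi_k$ by $v^*C(u-\Pi_ku)=0$ for all $v\in\V_k$. Then $(\theta,y)$ is an eigenpair of $B_k$ if and only if $(\sigma+1/\theta,y)$ is a Ritz pair of $A$. The identity $\|\Pi_ku\|^2=\mathrm{Re}\,(\Pi_ku)^*Cu$ shows that we may take $\Gamma=\|T^{-1/2}CT^{-1/2}\|_2$. Moreover,
\[
T^{1/2}BT^{-1/2}=(T^{-1/2}CT^{-1/2})^{-1}T^{-1},
\]
and the first factor has Euclidean norm at most one. So $s_j$ is at most the $j$th largest eigenvalue of $T^{-1}$.

In both cases step 1 selects the approximate eigenvalue of $A$ nearest to $\sigma$. Section~\ref{sec:stop} shows which inner solves realize step 3.

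\section{Relationships between the accuracy of expansions and outer residuals}\label{sec:product}

We measure the progress of a run by a determinant. The telescoping argument below is known in regression and online learning as the elliptical potential lemma \cite{aps,laiwei}. A related determinant argument is used for weak greedy algorithms in \cite{dpw}.

\begin{Lem}\label{lem:det}
Let $\mathcal S$ be a set of $N$ steps at which a run expands its subspace, and let $V$ have the columns $v_{k+1}$, $k\in\mathcal S$. Let $D$ be Hermitian positive definite with $y_k^HDy_k\le\|Q_kBy_k\|^2$ for all $k\in\mathcal S$. Then for every $t>0$,
\begin{equation}\label{det}
\left(\frac{t(1+t)}{t+\varepsilon^2}\right)^N\le\det\left(tI+V^HBD^{-1}B^HV\right).
\end{equation}
\end{Lem}

\begin{proof}
For $k\in\mathcal S$ put
\[
h_k=\|Q_kBy_k\|,\qquad b_k=B^Hv_{k+1},\qquad F_k=tD+\sum_{j\in\mathcal S,\ j>k}b_jb_j^H .
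\]
The vectors $v_{j+1}$, $j>k$, are orthonormal and orthogonal to $\W_{k+1}$. So \eqref{basic} gives
\[
y_k^HF_ky_k\le th_k^2+\|Q_{k+1}By_k\|^2\le(t+\varepsilon^2)h_k^2,\qquad
|b_k^Hy_k|^2\ge(1-\varepsilon^2)h_k^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\frac{\det(F_k+b_kb_k^H)}{\det F_k}=1+b_k^HF_k^{-1}b_k\ge1+\frac{|b_k^Hy_k|^2}{y_k^HF_ky_k}\ge\frac{1+t}{t+\varepsilon^2}.
\]
The product of the left-hand sides over $\mathcal S$ telescopes to
\[
\frac{\det(tD+B^HVV^HB)}{\det(tD)}=t^{-N}\det\left(tI+V^HBD^{-1}B^HV\right).\qedhere
\]
\end{proof}

An approximate eigenvector with a small residual lies near an invariant subspace. Hence $D$ needs to be small only on that subspace. Let $[X,X_\perp]$ be unitary, let the $d$ columns of $X$, $1\le d<n$, span an invariant subspace of $B$, and put $L=X_\perp^HBX_\perp$. Then $X_\perp^HB=LX_\perp^H$, and, as in \cite{jiastewart},
\begin{equation}\label{sepid}
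X_\perp^Hr_k=(L-\theta_kI)X_\perp^Hy_k .
\end{equation}

\begin{Thm}\label{thm:product}
Let $\mathcal S$ be a set of $N\ge1$ steps at which a run expands its subspace, and let $\delta=\min_{k\in\mathcal S}\|r_k\|$. Let $g>0$, and let $G$ be nonsingular with $\|Gu\|\le\|(L-\theta_kI)u\|$ for all $u$ and all $k\in\mathcal S$. Let $\tau_1\ge\tau_2\ge\cdots$ be the singular values of $Z=\Gamma B\,[\,X/g,\ X_\perp G^{-1}]$, and define
\begin{equation}\label{Phi}
\Phi_N=\inf_{t>0}\prod_{j=1}^N\left(\frac{(t+\varepsilon^2)(t+\tau_j^2)}{t(1+t)}\right)^{1/2}.
\end{equation}
Then
\begin{equation}\label{product}
\min\left\{1,\ \sqrt{\frac dN}\,\frac{\delta}{g}\right\}\le\sqrt e\;\Phi_N^{1/d}.
\end{equation}
In particular, if $\sep(\theta_k,L)\ge g$ on $\mathcal S$, then \eqref{product} holds with $\tau_j=\Gamma s_j/g$.
\end{Thm}

\begin{proof}
Let $\zeta$ be the left-hand side of \eqref{product} and put
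\[
D=\frac{N}{(N+d)\Gamma^2}\left(\zeta^2g^2XX^H+X_\perp G^HGX_\perp^H\right).
\]
For $k\in\mathcal S$ we have $\zeta^2g^2\le(d/N)\|r_k\|^2$, and $\|GX_\perp^Hy_k\|\le\|r_k\|$ by \eqref{sepid}. Thus $y_k^HDy_k\le\|r_k\|^2/\Gamma^2\le\|Q_kBy_k\|^2$, and Lemma~\ref{lem:det} applies.

Let $Z_1$ consist of the first $d$ columns of $Z$. Then
\[
BD^{-1}B^H=(1+d/N)\left(ZZ^H+(\zeta^{-2}-1)Z_1Z_1^H\right).
\]
Put $M_0=tI+V^HZZ^HV$ and $M_1=V^HZ_1Z_1^HV$. We have $0\preceq M_1\preceq M_0$ and $\mathrm{rank}\,M_1\le d$. So the right-hand side of \eqref{det} is at most
\[
(1+d/N)^N\det\left(M_0+(\zeta^{-2}-1)M_1\right)\le e^d\zeta^{-2d}\det M_0\le e^d\zeta^{-2d}\prod_{j=1}^N(t+\tau_j^2).
\]
This proves $\zeta^{2d}\le e^d\Phi_N^2$. The last assertion is the case $G=gI$.
\end{proof}

The theorem holds for every $\varepsilon<1$ and every starting vector. Taking $t=\varepsilon^2$ and $t=\varepsilon\tau_N$, or $t\to0$ if $\varepsilon=0$, we obtain
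\begin{equation}\label{simple}
\Phi_N\le\prod_{j=1}^N\sqrt{2(\varepsilon^2+\tau_j^2)},\qquad
\Phi_N\le\left(1+\frac{\varepsilon}{\tau_N}\right)^N\tau_1\cdots\tau_N .
\end{equation}
For $\varepsilon=0$ the second bound is a product of singular values, as in \cite{moret}. If $\varepsilon\le\tau_N/N$, all inner errors together enlarge it by at most the factor $e$.

\section{Convergence to the desired eigenpair}\label{sec:global}

From now on $X=x$ and $d=1$. Fix $\rho$ and $g>0$ such that
\begin{equation}\label{gap}
|\mu_2|<\rho\le|\mu|-g,\qquad \sep(z,L)\ge g\quad\text{for all }|z|\ge\rho .
\end{equation}
Such numbers exist because $|\mu_2|<|\mu|$. Let $\xi$ be a unit left eigenvector of $B$ for $\mu$, and assume that
\begin{equation}\label{overlap}
|\xi^Hw|\ge\omega>0 .
\end{equation}
To apply Theorem~\ref{thm:product} we must show that $|\theta_k|>\rho$ after an initial phase.

If a run stops at step $k$, we repeat $\W_k$, $\Pi_k$, $\theta_k$ and $y_k$ at all later indices. Suppose that $\varepsilon\le\eta$ and $\tol\le\eta s_1$. With this convention,
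\begin{equation}\label{eta}
\dim\W_k\le k,\qquad\|Q_{k+1}By_k\|\le\eta s_1\qquad\text{for all }k\ge1 .
\end{equation}
The next lemma shows that the subspaces nearly contain the first Krylov vectors, even if Ritz values are defective or the selected one jumps. We use Weyl's inequality: the sum of the moduli of the eigenvalues of a matrix is at most the sum of its singular values \cite[Section~3.3]{hj}.

\begin{Lem}\label{lem:shadow}
Assume \eqref{eta}. Let $p\ge1$ and $M=5\Gamma(s_1+\cdots+s_p)$. Then $\|Q_{k+1}B^kw\|\le\eta M^k$ for $0\le k\le p$.
\end{Lem}

\begin{proof}
The case $k=0$ is trivial. Let $1\le k\le p$ and assume the claim for smaller indices, so that $\|Q_kB^jw\|\le\eta M^j$ for $j<k$. The vectors $f_j=B^jw-B_k^jw$ satisfy
\[
f_0=0,\qquad f_j=(I-\Pi_k)Q_kB^jw+\Pi_kBf_{j-1}.
\]
Since $\Gamma s_1\le M/5$, it follows that $\|f_j\|\le\frac54\Gamma\eta M^j$ for $j<k$.

Divide the characteristic polynomial of $B_k$ by $z-\theta_k$, and multiply by a power of $z$ if necessary, to obtain a monic polynomial $q(z)=\sum_{i=0}^{k-1}q_iz^{k-1-i}$. By Weyl's inequality the moduli of its roots sum to at most $M/5$. Hence $\sum_i|q_i|M^{-i}\le e^{1/5}$.

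The vector $u=q(B_k)w$ is a multiple of $y_k$. Indeed, if the eigenspace of $\theta_k$ is one dimensional, this follows from the Cayley--Hamilton theorem. Otherwise the minimal polynomial of $B_k$ divides $q$, and $u=0$. Also $\|u\|\le(2\Gamma s_1)^{k-1}\le M^{k-1}$, so \eqref{eta} gives $\|Q_{k+1}Bu\|\le\eta M^k/5$. Now apply $Q_{k+1}$ to the identity
\[
B^kw=Bu+B\sum_{i=0}^{k-1}q_if_{k-1-i}-\sum_{i=1}^{k-1}q_iB^{k-i}w .
\]
We obtain $\|Q_{k+1}B^kw\|\le\eta M^k\left(\frac15+\frac14e^{1/5}+e^{1/5}-1\right)\le\eta M^k$.
\end{proof}

\begin{Lem}\label{lem:angle}
Assume \eqref{gap}--\eqref{eta}, and let $p$ and $M$ be as in Lemma~\ref{lem:shadow}. Then
\[
\sin\angle(\W_{p+1},x)\le\frac{s_1\cdots s_p+2\eta M^p}{\omega g^p}.
\]
\end{Lem}

\begin{proof}
Apply $p$ steps of the exact Arnoldi process to $(B,w)$, with basis vectors $u_j$ and Hessenberg entries $h_{ij}$. The characteristic polynomial $\chi$ of the $p\times p$ Hessenberg matrix satisfies
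\[
\|\chi(B)w\|=\prod_{j=1}^ph_{j+1,j}=\left|\det\left([u_2,\ldots,u_{p+1}]^HB[u_1,\ldots,u_p]\right)\right|\le s_1\cdots s_p .
\]
If the process terminates, take its last characteristic polynomial times a power of $z$, so that $\deg\chi=p$ and $\chi(B)w=0$. In both cases the moduli of the roots sum to at most $M/5$.

Factor $\chi=\chi_0\chi_1$ into monic polynomials, where $\chi_0$ has the roots of modulus less than $\rho$. Let $i=\deg\chi_0$ and $u=\chi_0(B)w$. Then $\|u\|\ge|\xi^Hu|\ge\omega g^i$. Since $\chi_1(L)X_\perp^Hu=X_\perp^H\chi(B)w$, condition \eqref{gap} gives $\|X_\perp^Hu\|\le s_1\cdots s_p/g^{p-i}$. Lemma~\ref{lem:shadow} gives $\|Q_{p+1}u\|\le e^{1/5}\eta M^i$. As $M\ge g$, we conclude that
\[
\sin\angle(u,x)\le\frac{s_1\cdots s_p}{\omega g^p},\qquad
\sin\angle(\W_{p+1},u)\le\frac{2\eta M^p}{\omega g^p}.
\]
The sum of these two sines bounds $\sin\angle(\W_{p+1},x)$.
\end{proof}

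A subspace that nearly contains $x$ has a Ritz value near $\mu$, but the general bound of Jia and Stewart \cite{jiastewart} deteriorates with the dimension of the subspace. We need a statement that is uniform in $k$. It follows from a determinant estimate for the resolvent, in the spirit of \cite{nevanlinna}.

\begin{Lem}\label{lem:persist}
Assume \eqref{gap}. Choose $m\ge1$ with $\Gamma s_{m+1}\le\rho/2$, and let
\[
a=1+\frac{2\Gamma s_1}{\rho},\qquad\kappa=\frac{|\mu|+\rho}{|\mu|-\rho},\qquad0<\delta_0\le\tfrac14a^{-m\kappa-1}.
\]
If $\sin\angle(\W_k,x)\le\delta_0$, then $|\theta_k|>\rho$.
\end{Lem}

\begin{proof}
By the singular value decomposition, $B_k=F+E$ with $\mathrm{rank}\,F\le m$, $\|F\|\le\Gamma s_1$ and $\|E\|\le\rho/2$. For $|z|\ge\rho$ write
\[
zI-B_k=Y(z)(zI-E),\qquad Y(z)=I-F(zI-E)^{-1}.
\]
At most $m$ singular values of $Y(z)$ exceed one, and none exceeds $a$. Hence $|\det Y(z)|\le a^m$ and $|\det Y(z)|\le a^m\sigma_{\min}(Y(z))$.

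Suppose that $B_k$ has no eigenvalue in $|z|>\rho$. Then $h(z)=m\log a-\log|\det Y(z)|$ is nonnegative and harmonic there, including at infinity, where it equals $m\log a$. Harnack's inequality gives $h(\mu)\le\kappa m\log a$. Therefore
\[
\sigma_{\min}(\mu I-B_k)\ge\tfrac\rho2e^{-h(\mu)}\ge\tfrac\rho2a^{-m\kappa}.
\]
On the other hand, $u=x-Q_kx\in\W_k$ has $\|u\|\ge1/2$ and $(B_k-\mu I)u=-\Pi_k(B-\mu I)Q_kx$. So
\[
\sigma_{\min}(\mu I-B_k)\le4\Gamma s_1\delta_0=2(a-1)\rho\delta_0<\tfrac\rho2a^{-m\kappa},
\]
a contradiction.
\end{proof}

\begin{Thm}\label{thm:global}
Assume \eqref{gap} and \eqref{overlap}, and let $\delta_0$ be as in Lemma~\ref{lem:persist}. Choose $p\ge1$ with $s_1\cdots s_p\le\omega\delta_0g^p/2$, and put
\begin{equation}\label{eps0}
\varepsilon_0=\frac{\omega\delta_0}{4}\left(\frac{g}{5\Gamma(s_1+\cdots+s_p)}\right)^p .
\end{equation}
If $\varepsilon\le\varepsilon_0$ and $\tol\le\varepsilon_0s_1$, then every run stops at a step $k$ with
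\begin{equation}\label{right}
|\theta_k|>\rho,\qquad\sin\angle(y_k,x)\le\frac{\|r_k\|}{g},\qquad|\theta_k-\mu|\le\left(1+\frac{2s_1}{g}\right)\|r_k\| .
\end{equation}
Moreover, $k\le p+N$ for every $N\ge1$ such that $g\sqrt{eN}\,\Phi_N<\tol$, where $\Phi_N$ is formed with $\tau_j=\Gamma s_j/g$.

If $\sin\angle(w,x)\le\delta_0$, the same conclusions hold with $p=0$ for all $\varepsilon<1$ and $\tol\le g$.
\end{Thm}

\begin{proof}
Lemma~\ref{lem:angle} with $\eta=\varepsilon_0$ gives $\sin\angle(\W_j,x)\le\delta_0$ for all $j>p$. Under the hypothesis of the last assertion this is trivial. By Lemma~\ref{lem:persist}, $|\theta_j|>\rho$ for all $j>p$. Because the final pair is repeated at later indices, it has this property too, even if the run stops before step $p+1$. The second inequality in \eqref{right} follows from \eqref{sepid} and \eqref{gap}, and the third from $(\theta_k-\mu)y_k=(B-\mu I)y_k-r_k$.

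In both cases $\tol\le g$. If the run has not stopped by step $p+N$, Theorem~\ref{thm:product} with $\mathcal S=\{p+1,\ldots,p+N\}$ gives $\tol/(g\sqrt N)\le\sqrt e\,\Phi_N$, contrary to the choice of $N$.
\end{proof}

The threshold \eqref{eps0} is pessimistic as a numerical value, but it does not depend on $\tol$. It must depend on $\omega$; see Example~1.

\section{Number of outer iterations and selection of $\varepsilon$}\label{sec:count}

Put $\ell=\log(1/\tol)$. We consider any sequence of problems with $\ell\to\infty$ that satisfy \eqref{gap}, \eqref{overlap} and
\begin{equation}\label{decay}
s_j\le c_1j^{-\alpha}\qquad(j\ge1).
\end{equation}
The data $n$, $B$, $w$ and $\varepsilon$ may vary along the sequence. The positive constants $\alpha$, $c_1$, $\Gamma$, $\rho$, $g$ and $\omega$ are fixed.

In Lemma~\ref{lem:persist}, $m$ and $a$ are then bounded and $\kappa\le2c_1/g$. So $\delta_0$ and $p$ can be fixed, and \eqref{eps0} is bounded below by a constant in $(0,1)$, which we again call $\varepsilon_0$. If $\sin\angle(w,x)\le\delta_0$ throughout, $\varepsilon_0$ may be any constant in $(0,1)$.

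Let $N_\varepsilon$ be the largest stopping index among all runs with accuracy $\varepsilon$. Thus $N_0$ is the count of the exact method. We set $\log(1/0)=\infty$.

\begin{Thm}\label{thm:count}
Assume \eqref{gap}, \eqref{overlap} and \eqref{decay} with fixed constants, and let $0\le\varepsilon\le\varepsilon_0$. For large $\ell$ every run ends with \eqref{right}, and
\begin{equation}\label{count}
N_\varepsilon\le(1+o(1))\,\frac{\ell}{\min\{\log(1/\varepsilon),\ \alpha\log\ell\}} .
\end{equation}
\end{Thm}

\begin{proof}
Put $\bar\varepsilon=\max\{\varepsilon,\ell^{-\alpha}\}$. The denominator in \eqref{count} is $\Lambda=\log(1/\bar\varepsilon)$, which is bounded away from zero for large $\ell$. Fix $\beta>0$, and take $N=\lceil(1+\beta)\ell/\Lambda\rceil$ and $t=\bar\varepsilon^2/\log\ell$ in \eqref{Phi}. With $c=\Gamma c_1/g$, the square of the $j$th factor is at most $\bar\varepsilon^2(1+1/\log\ell)(1+c^2j^{-2\alpha}/t)$. Hence
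\[
\frac2N\log\Phi_N\le-2\Lambda+\frac1{\log\ell}+\psi\left(\frac{c^2}{tN^{2\alpha}}\right),\qquad
\psi(s)=\int_0^1\log(1+su^{-2\alpha})\,du .
\]
Here $\psi(s)\to0$ as $s\to0$, and $\psi(s)\le\log(1+s)+2\alpha$.

Since $N\ge\ell/(\alpha\log\ell)$, the argument of $\psi$ is $O((\log\ell)^{2\alpha+1}\ell^{-2\alpha}/\bar\varepsilon^2)$. If $\bar\varepsilon\ge\ell^{-\alpha/2}$, it tends to zero. Otherwise $\psi=O(\log\log\ell)$ while $\Lambda\ge\frac\alpha2\log\ell$. In both cases
\[
\log\Phi_N\le-(1-o(1))N\Lambda\le-(1+\beta-o(1))\ell .
\]
As $N=O(\ell)$, we get $g\sqrt{eN}\,\Phi_N<\tol$ for large $\ell$. Theorem~\ref{thm:global} gives $N_\varepsilon\le p+N$, and $\beta$ was arbitrary.
\end{proof}

We now show that both terms in the minimum are necessary. The lower bounds apply to every sequence of problems that meets their hypotheses.

\begin{Thm}\label{thm:lower}
In addition to the assumptions of Theorem~\ref{thm:count}, let $n\ge\ell^2$ and $\sin\angle(w,x)\ge\omega$.
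\begin{enumerate}
\item[\rm(a)] If $\varepsilon>0$, then $N_\varepsilon\ge(1-o(1))\,\ell/\log(1/\varepsilon)$.
\item[\rm(b)] Suppose that $B$ has eigenvalues $z_1,\ldots,z_{\lceil\ell\rceil}$ different from $\mu$, with unit left eigenvectors $\xi_j$, such that, uniformly in $i$ and $j$,
\begin{equation}\label{spacing}
|z_i-z_j|\ge|i-j|\,\ell^{-\alpha-1-o(1)},\qquad|\xi_j^Hw|\ge e^{-o(\ell)} .
\end{equation}
Then $N_\varepsilon\ge N_0\ge(1-o(1))\,\ell/(\alpha\log\ell)$.
\item[\rm(c)] Suppose that $B$ is Hermitian, the $\Pi_k$ are orthogonal, and $s_j\ge c_0j^{-\alpha}$ for $j\le n$ with a fixed $c_0>0$. If $\log(1/\varepsilon)=o(\log^2\ell)$, then $N_\varepsilon\ge(1-o(1))\,\ell/(\alpha\log\ell)$.
\end{enumerate}
\end{Thm}

\begin{proof}
(a) We rotate the expansion vector away from the error, a device also used in \cite{kl}. By Theorem~\ref{thm:count} all runs have $O(\ell)$ steps, so $\dim\W_k^\perp\ge2$. Let $\hat x=Q_kx/\|Q_kx\|$. Up to a scalar, $Q_kBy_k$ equals $\cos\varphi\,\hat x+\sin\varphi\,f$, where $0\le\varphi\le\pi/2$ and $f$ is a unit vector orthogonal to $\W_k$ and $\hat x$. Take
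\[
v_{k+1}=\cos\varphi'\,\hat x+\sin\varphi'\,f,\qquad\varphi'=\max\{\varphi,\arcsin\varepsilon\}.
\]
This is allowed in step 3, and $\|Q_{k+1}x\|=\sin\varphi'\,\|Q_kx\|\ge\varepsilon\|Q_kx\|$. At the last step, \eqref{right} therefore gives
\begin{equation}\label{floor}
\|r_k\|\ge g\sin\angle(\W_k,x)\ge g\omega\varepsilon^{k-1},
\end{equation}
which proves (a).

(b) An exact run is admissible for every $\varepsilon$, so $N_\varepsilon\ge N_0$. Fix $0<\beta<1$, and suppose that along a subsequence an exact run stops at a step $k\le N=\lfloor(1-\beta)\ell/(\alpha\log\ell)\rfloor$. Then $y_k=q(B)w$ with $\deg q<N$. Since $\xi_j^Hx=0$, we get from \eqref{right} and \eqref{spacing}
\[
|q(z_j)|=\frac{|\xi_j^Hy_k|}{|\xi_j^Hw|}\le e^{-(1-o(1))\ell}.
\]
The relation $\xi^HX_\perp(\mu I-L)=(\xi^Hx)\,x^HBX_\perp$ gives $|\xi^Hx|\ge(1+s_1^2/g^2)^{-1/2}$. So $|q(\mu)|\ge|\xi^Hy_k|$ is bounded away from zero.

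Write the first condition in \eqref{spacing} as $|z_i-z_j|\ge|i-j|h$. Lagrange interpolation at $z_1,\ldots,z_N$ yields
\[
\frac{|q(\mu)|}{\max_j|q(z_j)|}\le\sum_{j=1}^N\frac{(2c_1/h)^{N-1}}{(j-1)!\,(N-j)!}=\frac{(4c_1/h)^{N-1}}{(N-1)!}=e^{(1-\beta+o(1))\ell}.
\]
Thus $q(\mu)\to0$, a contradiction.

(c) We may assume $\mu>0$. After an initial phase, the run will make one error every $J$ steps, in a direction that $J$ steps cannot remove.

\emph{Initial phase.} Follow the run in (a) up to the first step $k_1$ at which $\|r_k\|$ is at most a sufficiently small constant. Theorems~\ref{thm:global} and \ref{thm:count}, with that constant as the tolerance, give $k_1=O(1)$ and
\[
\mu-\theta_{k_1}\le2s_1\sin^2\angle(y_{k_1},x)\le g/4 .
\]
By \eqref{floor}, $\|r_{k_1}\|\ge e^{-o(\ell)}$. For $k\ge k_1$, $\theta_k$ is the largest eigenvalue of $B_k$ and is nondecreasing. Hence $g\sin^2\angle(y_k,x)\le\mu-\theta_k\le g/4$, and so $|y_k^Hy_{k+1}|\ge1/2$.

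Write $v=v_{k+1}$. From $y_k^Hr_{k+1}=0$ and $r_k\perp\W_k$ we get
\[
|v^Hy_{k+1}|\,|v^Hr_k|=(\theta_{k+1}-\theta_k)\,|y_k^Hy_{k+1}| .
\]
The form of $\theta_{k+1}I-B$ is positive semidefinite on $\W_{k+1}$. Its Cauchy--Schwarz inequality gives $|v^Hr_k|^2\le2s_1(\theta_{k+1}-\theta_k)$. Therefore
\begin{equation}\label{coef}
|v_{k+1}^Hy_{k+1}|\ge\frac{|v_{k+1}^Hr_k|}{4s_1}\qquad(k\ge k_1).
\end{equation}

\emph{The error direction.} Let $J=\lceil\sqrt{\log(1/\varepsilon)}\,\rceil=o(\log\ell)$ and $n_0=(2J+2)\lceil\ell\rceil+1$. Fix an integer $R>2(4c_1/c_0)^{1/\alpha}$. For $0\le i\le J$, let $\mathcal E_i$ be spanned by the orthonormal eigenvectors of $B$ with indices in $(R^in_0,2R^in_0]$. These exist because $2R^Jn_0=\ell^{1+o(1)}\le n$. The corresponding eigenvalues have moduli in
\[
[a_i,b_i]=\left[c_0(2R^in_0)^{-\alpha},\ c_1(R^in_0)^{-\alpha}\right],
\]
and the $J+1$ intervals $[a_i/2,2b_i]$ are disjoint.

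Let $k_1\le k\le\ell$. Since $\dim\K_{2J+2}(B,\W_k)<n_0$, each $\mathcal E_i$ contains a unit vector $f_i$ orthogonal to $\K_{2J+2}(B,\W_k)$. Put $f=(f_0+\cdots+f_J)/\sqrt{J+1}$. As $B$ is Hermitian,
\begin{equation}\label{orth}
\K_{J+1}(B,f)\perp\K_{J+2}(B,\W_k).
\end{equation}
If $q$ is monic of degree at most $J$, one of the intervals $[a_i/2,2b_i]$ contains the modulus of no root of $q$. The component of $q(B)f$ in that $\mathcal E_i$ shows that
\begin{equation}\label{monic}
\|q(B)f\|\ge(a_J/2)^{\deg q}/\sqrt{J+1}.
\end{equation}

\emph{A block of $J$ steps.} Take $v_{k+1}=\sqrt{1-\varepsilon^2}\,r_k/\|r_k\|+\varepsilon f$, which is admissible. Then expand exactly: $v_{k+i}=r_{k+i-1}/\|r_{k+i-1}\|$ for $2\le i\le J$. By induction, $\W_{k+i}\subset\K_{i+1}(B,\W_k)+\K_i(B,f)$ for $1\le i\le J$. Hence
\[
r_{k+i}=u_i+q_i(B)f,\qquad u_i\in\K_{i+2}(B,\W_k),\quad\deg q_i\le i,
\]
and this representation is unique by \eqref{orth} and \eqref{monic}. Let $\gamma_i$ be the coefficient of $z^i$ in $q_i$. Only the component of $y_{k+i}$ along $v_{k+i}$ contributes to it. So \eqref{coef} gives
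\[
|\gamma_1|\ge\frac{\varepsilon\sqrt{1-\varepsilon^2}\,\|r_k\|}{4s_1},\qquad
|\gamma_i|=\frac{|v_{k+i}^Hy_{k+i}|}{\|r_{k+i-1}\|}\,|\gamma_{i-1}|\ge\frac{|\gamma_{i-1}|}{4s_1}\quad(i\ge2).
\]
By \eqref{orth} and \eqref{monic},
\[
\|r_{k+i}\|\ge\frac{\varepsilon\sqrt{1-\varepsilon^2}}{\sqrt{J+1}}\left(\frac{a_J}{8s_1}\right)^i\|r_k\|,\qquad1\le i\le J .
\]

Start such blocks at $k_1,k_1+J,k_1+2J,\ldots$. We have $a_J=\ell^{-\alpha-o(1)}$ and $\log(1/\varepsilon)\le J^2$. So at every step $k_1\le k\le\ell$ that the run reaches,
\[
\log(1/\|r_k\|)\le o(\ell)+(k/J+1)\,O(J^2)+k(\alpha+o(1))\log\ell=o(\ell)+k(\alpha+o(1))\log\ell .
\]
The run stops only when the left-hand side reaches $\ell$, which proves (c).
\end{proof}

\begin{Cor}\label{cor}
Under the assumptions of Theorem~\ref{thm:lower}{\rm(b)} or {\rm(c)},
\[
N_\varepsilon=(1+o(1))\,\frac{\ell}{\min\{\log(1/\varepsilon),\ \alpha\log\ell\}} .
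\]
Under those of {\rm(b)}, $N_\varepsilon/N_0\to1$ if and only if $\liminf\log(1/\varepsilon)/\log\ell\ge\alpha$.
\end{Cor}

\begin{proof}
Combine Theorems~\ref{thm:count} and \ref{thm:lower}. Under (b) the formula also holds for $\varepsilon=0$, so $N_\varepsilon/N_0=(1+o(1))\max\{1,\alpha\log\ell/\log(1/\varepsilon)\}$.
\end{proof}

For these problems no fixed $\varepsilon>0$ guarantees the exact count as $\tol\to0$, but the required number of inner digits grows only like $\log\log(1/\tol)$. For $\tol=10^{-10}$, the value $\ell^{-\alpha}$ is about $0.04$ if $\alpha=1$ and $0.002$ if $\alpha=2$. These figures ignore all constants, including $\varepsilon_0$, and are only indicative. They are consistent with the success of accuracies between $10^{-4}$ and $10^{-3}$ reported in \cite{jiali}.

\section{Stopping criteria for inner iterations}\label{sec:stop}

Let $\tilde u$ be the computed inner solution and $\V_{k+1}=\V_k+\Span\{\tilde u\}$. For the harmonic extraction, let $z$ be the unit harmonic Ritz vector and put
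\[
b_S=z-\theta_kCz,\qquad b_J=(I-zz^*)Cz .
\]
Thus $b_S$ is the scaled residual for the harmonic Ritz value, and $b_J$ is the residual for the Rayleigh quotient. For the standard extraction, let $\nu=\sigma+1/\theta_k$ and $P=I-y_ky_k^*/(y_k^*y_k)$. Let $u_S$ and $u_J=Pu_J$ solve the SIRA and JD equations
\[
Cu_S=(A-\nu I)y_k,\qquad PCPu_J=-(A-\nu I)y_k .
\]

\begin{Thm}\label{thm:stop}
Let $r_k\ne0$. Each of the following conditions implies that the expansion is allowed in step 3 of Algorithm~\ref{alg}.
\begin{enumerate}
\item[\rm(i)] Harmonic SIRA: $\|b_S-C\tilde u\|_2\le\varepsilon\|b_S\|_2$.
\item[\rm(ii)] Harmonic JD: $z^*\tilde u=0$ and $\|b_J+(I-zz^*)C\tilde u\|_2\le\varepsilon\|b_J\|_2/(2s_1\|Cz\|_2)$.
\item[\rm(iii)] Standard SIRA: $\|\tilde u-u_S\|\le\varepsilon\|u_S\|/\Gamma$ in the $T$-norm.
\item[\rm(iv)] Standard JD: $\|\tilde u-u_J\|\le\varepsilon\|u_J\|/\big(\Gamma\sqrt{|\nu-\sigma|\,\|T^{-1}\|_2}\big)$ in the $T$-norm.
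\end{enumerate}
Conversely, for the harmonic extraction every expansion allowed in step 3 arises from some $\tilde u$ satisfying {\rm(i)}.
\end{Thm}

\begin{proof}
It suffices to verify the last inequality in \eqref{basic}.

(i) The vector $z$ is a multiple of $By_k$, and $b_S=Q_kz$. Since $C\tilde u\in\W_{k+1}$, we have $\|Q_{k+1}z\|\le\|b_S-C\tilde u\|$. For the converse take $C\tilde u=(v_{k+1}^*b_S)v_{k+1}$.

(ii) The projection of $z$ onto $\W_k$ is $\theta_kCz$. So $\|Q_kz\|=\sin\angle(z,Cz)=\|b_J\|/\|Cz\|$. The condition says that $C(z+\tilde u)=\beta z+f$ with $\|f\|\le\varepsilon\|Q_kz\|/(2s_1)$. Multiplying by $z^*B$ gives $1\le s_1|\beta|+1/2$. As $C(z+\tilde u)\in\W_{k+1}$, we get $\|Q_{k+1}z\|\le\|f\|/|\beta|\le\varepsilon\|Q_kz\|$.

(iii) We have $u_S=-(\nu-\sigma)r_k$, so $\|u_S\|\le\Gamma\|Q_ku_S\|$. Also $\|Q_{k+1}u_S\|\le\|\tilde u-u_S\|$.

(iv) The solution $u_J$ is a multiple of $PBy_k=Pr_k$, and $Q_kPr_k=Q_kBy_k$. Hence $\|u_J\|\le\Gamma\|P\|\,\|Q_ku_J\|$, where
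\[
\|P\|=\|I-P\|=\frac{\|T^{1/2}y_k\|_2\|T^{-1/2}y_k\|_2}{\|y_k\|_2^2}\le\sqrt{|\nu-\sigma|\,\|T^{-1}\|_2}.
\]
Now argue as in (iii).
\end{proof}

Criterion (i) is the ordinary relative residual test. For harmonic SIRA, both the upper and the lower bounds of Section~\ref{sec:count} are therefore statements about the usual inner tolerance. Under Theorem~\ref{thm:global}, $\|Cz\|_2$ in (ii) and $|\nu-\sigma|$ in (iv) are at most $1/\rho$ for $k>p$, so the condition number of $C$ does not enter.

\section{Examples}\label{sec:ex}

The following examples are treated analytically. They use the harmonic extraction.

\smallskip\noindent\textbf{Example 1.} We show that $\varepsilon_0$ must depend on $\omega$. Let $B=\mathrm{diag}(3,2,1)$ and $w=(\omega,b,b)^T$, with $0<\omega<1/4$ and $b=\sqrt{(1-\omega^2)/2}$. Then $\|Q_1Bw\|^2=\frac14+2\omega^2-\frac94\omega^4\ge\frac14$. For $\W_2=\Span\{w,e_2\}$, the identity $Bw=w+2\omega e_1+be_2$ gives $\|Q_2Bw\|\le2\omega$. This expansion is thus allowed for $\varepsilon=4\omega$. The dominant Ritz pair on $\W_2$ is $(2,e_2)$, and the run stops at the wrong eigenpair with zero residual.

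For comparison, assume \eqref{decay} and let $\omega\to0$ with the other constants fixed. Since $s_1\cdots s_p\le c_1^p/(p!)^\alpha$, we may take $p=(1+o(1))\log(1/\omega)/(\alpha\log\log(1/\omega))$. Then \eqref{eps0} gives $\varepsilon_0\ge\omega^{\max\{1,1/\alpha\}+o(1)}$. The exponent is therefore optimal for $\alpha\ge1$.

\smallskip\noindent\textbf{Example 2.} Let $A$ be diagonal, with the $n\ge\ell^2$ smallest Dirichlet eigenvalues $i^2+j^2$ of the square $(0,\pi)^2$ in increasing order. Let $\sigma=0$, and let the $j$th entry of $w$ be proportional to $1/j$. Then $\alpha=1$. By Landau's theorem \cite{landau}, the number of integers up to $K$ that are sums of two squares has order $K/\sqrt{\log K}$. So $A$ has more than $\lceil\ell\rceil$ distinct eigenvalues below some $K=\ell^{1+o(1)}$. Their reciprocals are at least $K^{-2}$ apart, and \eqref{spacing} holds.

By Corollary~\ref{cor}, $N_0=(1+o(1))\ell/\log\ell$. The ratio $N_\varepsilon/N_0$ tends to $1$ for $\varepsilon=1/\ell$ and to $2$ for $\varepsilon=1/\sqrt\ell$. The same holds for the non-Hermitian matrices $SAS^{-1}$ with starting vectors $Sw/\|Sw\|$ if the condition number of $S$ is bounded, since this changes only the constants in the hypotheses.

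\smallskip\noindent\textbf{Example 3.} In the diagonal problem of Example~2, replace the square by the cube $(0,\pi)^3$. Now $s_j$ has exact order $j^{-2/3}$. For $\varepsilon=\ell^{-c}$ with any fixed $c>0$, Theorem~\ref{thm:lower}(c) gives $N_\varepsilon\ge(\frac32-o(1))\ell/\log\ell$.

The exact method stays in the cyclic subspace of $w$. There the eigenvalues of $B$ are simple and are reciprocals of positive integers, so the $j$th singular value is at most $1/j$. Theorem~\ref{thm:count}, applied to this restriction, gives $N_0\le(1+o(1))\ell/\log\ell$. Hence $\liminf N_\varepsilon/N_0\ge3/2$. The exact method sees each multiple eigenvalue once, whereas inner errors can expose its other copies.

\section{Conclusions and future work}\label{sec:concl}

We have analyzed the inexact SIRA and fixed-target JD methods over all outer iterations, for the harmonic extraction and for the standard extraction with $\sigma$ outside the field of values. If the desired eigenvalue is simple, separated and represented in the starting vector, a sufficiently small fixed inner tolerance suffices to find it to any accuracy. Under algebraic decay of the singular values, \eqref{count} bounds the number of outer iterations. For large problems satisfying \eqref{spacing}, this bound is asymptotically exact, and $\varepsilon\le\ell^{-\alpha+o(1)}$ is necessary and sufficient for the worst-case inexact count to match the exact one.

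The lower bounds concern worst-case inner errors, and a particular solver such as GMRES may do better. A realistic value of $\varepsilon_0$ remains to be found. We have also not treated restarts, variable shifts, or the standard extraction with $\sigma$ inside the field of values, where the projectors $\Pi_k$ need not exist.

\end{document}
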